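# Veto Traps: The Exact Error Floor of Bant and AutoBant

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can resist a Byzantine majority by testing each update on a trial function built from $N$ trusted samples. The guarantees of Molodtsov et al. (2025) for two such methods, Bant and AutoBant, end in a floor $\zeta(N)=\widetilde{\mathcal O}(1/N)$, whose dependence on the dimension $d$ is hidden. We determine this floor up to absolute constants for strongly convex, convex and non-convex losses, apart from a constant-factor window around one phase transition.

For condition number $\kappa$, the floor falls from order $\sigma^2d/N$ to order $\sigma^2/N$ as $N$ passes $\kappa d$. Below this threshold there are points where the trial function rejects the true gradient. A single Byzantine worker can lead the server to such a point and stop training forever, even if the trial function has exactly the right minimizer.

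The phenomenon is not confined to worst-case losses. We find the threshold for noiseless Gaussian least squares with any ill-conditioned covariance. For a covariance with one large eigenvalue it is sharp, at $N=(d-1)(\kappa+1)^2/(4\kappa)$.

## 1 Introduction

Distributed training relies on devices that the server does not control, and some of them may send arbitrary messages (Blanchard et al. 2017). If these Byzantine workers form a majority, comparing the messages with each other is not enough. Bant and AutoBant (Molodtsov et al. 2025) instead compare them by their effect on a small trusted sample.

With homogeneous data, every term in the guarantees of these methods vanishes as training proceeds, except for $\zeta(N)$. This paper asks how far that term can be reduced. The answer is governed by the points at which the trial function rejects honest updates, and these can be far from its minimizers.

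**Setup.** We consider
$$\min_{x\in\mathbb R^d}\big[f(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)\big],\qquad \hat f(x)=\frac1N\sum_{i=1}^Nf(x,\xi_i),$$
where the trial set $\xi_1,\dots,\xi_N$ is drawn i.i.d. from $\mathcal D$. There are $n$ workers, of whom at least $G\ge1$ are honest in each round. All honest parties share $\mathcal D$, so none of our lower bounds is caused by heterogeneity. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Related work

**Trusted data.** Zeno (Xie et al. 2019) and FLTrust (Cao et al. 2021) also score updates on a server-side sample. Shestakov et al. (2026) analyze a successor of Bant under the *assumption* that $\|\nabla\hat f-\nabla f\|^2\le\eta_0+\eta_1\|\nabla f\|^2$ with $\eta_1<1$. Our theorems determine the best ratio $\eta_0/(1-\eta_1)$ that sampling provides. The lower bounds of Karimireddy et al. (2022) and Ruan et al. (2026) concern heterogeneity and gradient noise *without a trial function*.

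**Uniform convergence.** Molodtsov et al. bound $\zeta(N)$ by a covering argument on a bounded domain, which conceals a *polynomial factor in $d$*. Uniform bounds on the squared gradient error are of order $d/N$ up to logarithms (Mei et al. 2018). Bounds proportional to $\|x-x^*\|$ (Chen et al. 2017; Cao et al. 2021) give a small relative error once $N\gtrsim\kappa^2d$.

**Convex empirical risk.** Zhang et al. (2017) combine co-coercivity with Bernstein's inequality to study empirical minimizers, and the sufficient condition $N=\widetilde\Omega(\kappa d)$ appears there. Our upper bound uses their idea, and up to logarithms it follows from their lemmas and uniform convergence. To obtain the exact order, we cover the graph of $\nabla f$ instead of the domain.

Known lower bounds exhibit *bad empirical minimizers* (Shalev-Shwartz et al. 2009; Feldman 2016; see also Carmon et al. 2024). We borrow Feldman's exponentially large family of directions, but in our main example the empirical minimizer is unique and exactly optimal. We also use the classical fact that the symmetrized product of two positive definite matrices can be indefinite (Strang 1962).

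### Contributions

- **Exact floors.** We prove matching upper and lower bounds, listed below. Each entry is capped at $\sigma^2$, and $R$ is the radius of the region containing the iterates.

| Losses | Regime | Order of the floor |
|---|---|---|
| strongly convex, $R=\infty$ | $N\ge C\kappa d$ | $\frac{\sigma^2}{N}$ |
| strongly convex, $R=\infty$ | $N\le\kappa d/C$ | $\frac{\sigma^2d}{N}\log\frac{\kappa d}{N}$ |
| convex | $LR\ge\sigma$ | $\frac{\sigma^2}{N}+\frac{\sigma^2d}{N}\log\big(1+\frac{L^2R^2d}{\sigma^2N}\big)$ |
| non-convex (AutoBant) | $LR\ge64\sigma$ | $\frac{\sigma^2d}{N}\log\frac{LR}{\sigma}$ |

- **One attacker suffices.** The lower bounds use a single Byzantine among arbitrarily many workers. Bant remains frozen even after this worker becomes honest.
- **A threshold for each regression problem.** For Gaussian least squares with ill-conditioned covariance $A$, the required trial size is of order $\|A\|\operatorname{tr}A^{-1}+\|A^{-1}\|\operatorname{tr}A$.
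- **Extensions.** We treat local steps, preconditioning, minibatches, bounded messages and a secret trial set.

## 3 Methodology

**Assumption 1.** Every loss $f(\cdot,\xi)$ is $L$-smooth.

**Assumption 2.** One of the following holds.

(a) Every loss is convex, and $f$ is $\mu$-strongly convex with a minimizer $x^*$. Here $0\le\mu\le L$ and $\kappa=L/\mu\in[1,\infty]$.

(b) The losses may be non-convex, and each is bounded below.

**Assumption 3.** For all $x$ and $\xi$, $\|\nabla f(x,\xi)-\nabla f(x)\|\le\sigma$. An honest worker sends either the exact gradient or an average over a fresh minibatch. The honest set of a round is chosen before its minibatches are drawn.

**Assumption 4.** The Byzantines know the problem and the trial set.

Assumption 4 matches the public trial data proposed by Molodtsov et al. We return to secret data in Section 5.

Let $\mathcal X$ be the ball of radius $R\in[\sigma/L,\infty]$, centered at $x^*$ in case (a) and at $x^0$ in case (b). In case (a), define
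$$\lambda=\frac dN\min\Big\{\kappa,\frac{L^2R^2}{\sigma^2}\Big\},\qquad \zeta_\star=\frac{\sigma^2}{N}+\sigma^2\min\Big\{1,\frac dN\log(1+\lambda)\Big\}.$$

We call $x$ a **trap** if $\langle\nabla\hat f(x),\nabla f(x)\rangle<0$. If $\hat f$ is convex, a step of any length from a trap along $-\nabla f(x)$ increases the trial loss.

## 4 Algorithms and Convergence Analysis

### 4.1 The two methods

In round $t$, worker $i$ sends $g_i^t$. Its *candidate* is $x^t-\gamma g_i^t$, and its *gain* is $\theta_i^t=\hat f(x^t)-\hat f(x^t-\gamma g_i^t)$.

Bant starts from weights $1/n$, uses a momentum $\beta\in(0,1]$, and sets
$$\omega_i^t=(1-\beta)\omega_i^{t-1}+\beta\frac{[\theta_i^t]_+}{\sum_j[\theta_j^t]_+},\qquad x^{t+1}=x^t-\gamma\sum_i\mathbb I_{[\theta_i^t>0]}\,\omega_i^tg_i^t .$$
The fraction is read as $1/n$ if its denominator is zero. AutoBant takes $x^{t+1}$ to be a minimizer of $\hat f$ over the convex hull of the candidates.

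We say that *one Byzantine can freeze* a method if the following holds for every $n\ge2$, every $\beta$ and every sufficiently small $\gamma$. When the other $n-1$ workers send exact gradients, the Byzantine can make the iterates eventually constant. Small stepsizes are the relevant regime, since the tuned guarantees take $\gamma\to0$ as the number of rounds grows.

### 4.2 Improving the estimates

**Theorem 1.** *Under Assumptions 1, 2(a) and 3, let $C+\log\log N\le d\le N$. With probability at least $0.9$ over the trial set,*
$$\|\nabla\hat f(x)-\nabla f(x)\|\le\tfrac14\|\nabla f(x)\|+\sqrt\zeta\qquad\text{for all }x\in\mathcal X,\tag{1}$$
*where $\zeta=C\zeta_\star$. If $N\ge C\kappa d$, this holds with $\zeta=C\sigma^2/N$.*

**Corollary 2.** *Fix a trial set satisfying (1), and let $\gamma\le1/(2L)$. Put $\hat\Delta=\hat f(x^0)-\inf\hat f$, and let $\tau$ be the first time an iterate leaves $\mathcal X$. Against every attack,*
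$$\frac1T\,\mathbb E\sum_{t<\min\{T,\tau\}}\|\nabla f(x^t)\|^2\le4\zeta+\begin{cases}\dfrac{4\hat\Delta}{\beta\gamma T}\sqrt{\dfrac nG}+2L\gamma\sigma^2&\text{for Bant with convex }\hat f,\\[3mm]\dfrac{4\hat\Delta}{\gamma T}+\dfrac{2L\gamma\sigma^2}{G}&\text{for AutoBant.}\end{cases}$$

If $\mu>0$, we may take $R=\infty$, so that $\tau=\infty$. If $\mu=0$ and $\lambda\le1$, the floor is of order $\sigma^2/N+L^2R^2d^2/N^2$. As a by-product, the factor $n/G$ in the original bound for Bant becomes $\sqrt{n/G}$. The proofs are in Appendix B.

### 4.3 Matching lower bounds

**Theorem 3.** *Let $C\le d\le N$. There are a problem satisfying Assumptions 1, 2(a) and 3, in which every loss is $\mu$-strongly convex, and a starting point with the following property. With probability at least $0.9$, one Byzantine can freeze both Bant and AutoBant, without leaving $\mathcal X$, at a point $\bar x$ with*
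$$\|\nabla f(\bar x)\|^2\ge\begin{cases}c\,\zeta_\star&\text{if }N\le\kappa d/C,\\ c\,\sigma^2/N&\text{otherwise.}\end{cases}$$

Hence the floor in Corollary 2 cannot be improved, outside the window $\kappa d/C<N<C\kappa d$. For $R=\infty$, crossing this window reduces the floor by a factor of order $d$.

In the example that gives the second term of $\zeta_\star$, all losses have the same unique minimizer. The server's data therefore identify the solution exactly, yet the method stops elsewhere. The theorem also shows that some restriction on the domain is necessary in the convex case. If $\mu=0$ and $R=\infty$, the floor is $c\sigma^2$ for every $N$, already in constant dimension.

Without convexity, uniform convergence gives the right answer.

**Theorem 4.** *Under Assumptions 1, 2(b) and 3, let $C\le d\le N$ and $LR\ge64\sigma$. Put $\zeta_{\rm nc}=\sigma^2\min\{1,\frac dN\log\frac{LR}{\sigma}\}$.*

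*(a) With probability at least $0.9$, (1) holds with $\zeta=C\zeta_{\rm nc}$.*

*(b) There is a problem on which the following holds with probability at least $0.9$. For every $\gamma\le1/L$ and exact honest gradients, one Byzantine can keep all iterates of AutoBant in $\mathcal X$ with $\|\nabla f(x^t)\|^2\ge c\,\zeta_{\rm nc}$.*

The constructions are in Appendix C.

### 4.4 Least squares

Let $f(x,\xi)=\frac12\langle\xi,x-x^*\rangle^2$ with $\xi\sim\mathcal N(0,A)$ and $A\succ0$, and let honest workers send exact gradients. These losses do not satisfy our uniform bounds, but $\hat f$ is convex and smooth, as Molodtsov et al. require. Write $\kappa=\|A\|\|A^{-1}\|$ and
$$N_\star(A)=\|A\|\operatorname{tr}A^{-1}+\|A^{-1}\|\operatorname{tr}A .$$

**Theorem 5.**

*(a) If $N\ge CN_\star(A)$, then with probability at least $0.9$, (1) holds on $\mathbb R^d$ with $\zeta=0$.*

*(b) If $\kappa\ge C$ and $N\le N_\star(A)/C$, a trap exists with probability at least $0.9$.*

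*(c) If $A=\operatorname{diag}(\kappa,1,\dots,1)$ and $N\ge d\ge2$, the probability that a trap exists equals*
$$\mathbb P\Big[\operatorname{Beta}\Big(\frac{d-1}2,\frac{N-d+1}2\Big)>\frac{4\kappa}{(\kappa+1)^2}\Big].$$

*(d) Suppose that $N\ge2$ and a trap exists. For every $x^0$ with $\hat f(x^0)>0$ and every $\varepsilon>0$, one Byzantine can freeze both methods at a point $\bar x$ with $\hat f(\bar x)\ge(1-\varepsilon)\hat f(x^0)$.*

Above the threshold there is no floor. Below it, the attacker can prevent essentially all progress, from any starting point.

The Beta variable in (c) has mean $(d-1)/N$ and relative standard deviation at most $\sqrt{2/(d-1)}$. As $d$ grows, the transition is therefore sharp at $N=(d-1)(\kappa+1)^2/(4\kappa)$. For $d=\kappa=100$ this is about 2500 samples, although 100 samples determine $x^*$. The proof is in Appendix D.

## 5 Extensions

### 5.1 Local and scaled methods

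In the regression problem, put $u=A^{1/2}(x-x^*)$. A run of $l$ local gradient steps with $\gamma\le1/\|A\|$ changes $u$ by $-Mu$, where $M=I-(I-\gamma A)^l$. A step with a fixed preconditioner $P\succ0$ does the same with $M=\gamma A^{1/2}P^{-1}A^{1/2}$.

The proofs of Theorem 5(a,b) apply to any positive definite matrix. So, for ill-conditioned $M$, points at which the honest move is an ascent direction of $\hat f$ disappear at $N\asymp N_\star(M)$.

Under the restriction $\gamma l\|A\|\lesssim1$ in the original analysis of Local AutoBant, $N_\star(M)\asymp N_\star(A)$, and local steps do not help. With $\gamma=1/\|A\|$ they do: $N_\star(M)\le Cd(1+\kappa/l)$.

### 5.2 Weaker attackers

**Proposition 6.** *Consider the example that gives the second term of $\zeta_\star$ in Theorem 3.*

*(a) If honest workers use minibatches of size $b$, the attack still reaches $\bar x$. The iterate then stays there for $T$ rounds with probability at least $1-2nTe^{-cbd/N}$.*

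*(b) Against Bant, Byzantine messages of any prescribed small norm suffice, provided $G/n$ is small enough.*

*(c) After an arbitrarily small change of the losses, the attack works in exact arithmetic even if the trial set is secret.*

The proof is in Appendix E. Our lower bounds concern Bant and AutoBant, not every possible server. For instance, a server that descends along $\nabla\hat f$ itself leaves the traps above, but it is then training on the trial set.

# Appendix

## A General Inequalities and Lemmas

We use the following known facts.

**(Coco)** A convex $L$-smooth function $h$ satisfies $\|\nabla h(x)-\nabla h(x')\|^2\le L\langle\nabla h(x)-\nabla h(x'),x-x'\rangle$.

**(Bern)** Let $Y_1,\dots,Y_N$ be independent centered vectors with $\|Y_i\|\le B$ and $\mathbb E\|Y_i\|^2\le V$. With probability at least $1-2e^{-t}$, their mean has norm at most $C(\sqrt{Vt/N}+Bt/N)$ (Pinelis and Sakhanenko 1986).

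**(Tail)** The mean $\bar s$ of $N$ independent uniform signs satisfies $\mathbb P[\bar s\le-a]\ge ce^{-Ca^2N}$ for $0\le a\le c$ (Montgomery-Smith 1990).

**(Cov)** The sample covariance of $N$ draws from $\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N)$ (Koltchinskii and Lounici 2017).

The first lemma finds a direction in which the trial set is biased.

**Lemma A.1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\log|\mathcal V|\ge D\ge C$, and let $\bar s$ be the mean of $N$ independent uniform vectors in $\{\pm1\}^{\mathcal V}$. Put $a=\sqrt{c_1\min\{1,D/N\}}$. With probability at least $0.9$, some $v\in\mathcal V$ has $\bar s_v\le-a$.*

*Proof.* For small $c_1$, (Tail) gives each coordinate a chance of at least $ce^{-D/2}$. The coordinates are independent, so all of them fail with probability at most $\exp(-ce^{D/2})$. ∎

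The second lemma lets one worker move the server along any descending polygon.

**Lemma A.2.** *Let $\hat f$ be convex and smooth, and let honest messages be bounded on bounded sets. Suppose that $p_0=x^0,p_1,\dots,p_k$ satisfy*
$$\langle\nabla\hat f(p_j),p_{j-1}-p_j\rangle>0,\qquad j=1,\dots,k.\tag{2}$$
*Fix $\varepsilon>0$. For all sufficiently small $\gamma$, one Byzantine can bring either method within $\varepsilon$ of $p_k$, while staying within $2\varepsilon$ of the polygon. If $p_k$ is a trap, it can freeze the method within $\varepsilon$ of $p_k$.*

*Proof.* Decrease $\varepsilon$ so that, for some $c_0>0$, we have $\langle\nabla\hat f(p_j),x-p_j\rangle\ge c_0$ whenever $\|x-p_{j-1}\|\le\varepsilon$. It suffices to go from such an $x$ to the $\varepsilon$-ball around $p=p_j$. The Byzantine sends $(x^t-p)/\gamma$, so its candidate is $p$. Below, $O(\gamma)$ hides quantities independent of $\gamma$.

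*AutoBant.* Each honest candidate $h=x+O(\gamma)$ satisfies $\langle\nabla\hat f(p),h-p\rangle>0$. By convexity, $p$ is the unique minimizer over the convex hull. It is reached in one round.

*Bant.* Let $\ell$ be an upper bound on $\|x-p\|$, and choose $t_0$ with $(1-\beta/n)^{t_0}\ell\le\varepsilon/2$. Count rounds from $x$. Each round moves the iterate some fraction of the way to $p$ and adds $O(\gamma)$. So for $t\le t_0$,
$$x^t=p+\alpha_t(x-p)+O(\gamma),\qquad\alpha_t\in[0,1].$$
While $\|x^t-p\|>\varepsilon$, we have $\alpha_t\ge\varepsilon/(2\ell)$. By convexity, the Byzantine's gain is then at least $c_0\varepsilon/(2\ell)-O(\gamma)$, whereas honest gains are $O(\gamma)$. Its gain is thus positive and the largest, so its weight is at least $\beta/n$ and $\alpha_{t+1}\le(1-\beta/n)\alpha_t$. The ball is reached within $t_0$ rounds.

*Freezing.* Traps form an open set, so for small $\varepsilon$ the final point $\bar x$ is a trap. Then $\hat f(\bar x-t\nabla f(\bar x))>\hat f(\bar x)$ for all $t>0$. Bant discards every exact gradient, so it stays at $\bar x$ even if all workers are honest from then on. AutoBant stays at $\bar x$ if the Byzantine sends zero. ∎

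## B Proofs of the Upper Bounds

Write $e(x)=\nabla\hat f(x)-\nabla f(x)$. It is the mean of $N$ independent copies of $X(x)=\nabla f(x,\xi)-\nabla f(x)$, and $\|e(x)\|\le\sigma$ everywhere. This already proves Theorem 1 when $\lambda=\infty$, so assume $\lambda<\infty$.

**Lemma B.1.** *For $g>0$, define*
$$S_g=\{x\in\mathcal X:\|\nabla f(x)\|\le g\},\qquad r=\min\{R,g/\mu\},\qquad\nu=\frac{Lrd}{gN}.$$
*For each integer $k_0\ge0$, with probability at least $1-2e^{-d}$,*
$$\sup_{S_g}\|e\|\le\|e(x^*)\|+C\sigma\sqrt{dk_0/N}+C2^{-k_0/2}g(\sqrt\nu+\nu).\tag{3}$$

*Proof.* Every $x\in S_g$ has $\|x-x^*\|\le r$. Equip $S_g$ with the metric
$$\rho(x,x')=\max\Big\{\frac{\|x-x'\|}{r},\frac{\|\nabla f(x)-\nabla f(x')\|}{g}\Big\}.$$
The map $x\mapsto((x-x^*)/r,\nabla f(x)/g)$ embeds $S_g$ isometrically in the unit ball of a norm on $\mathbb R^{2d}$. Hence $S_g$ has $2^{-k}$-nets $\mathcal N_k\subset S_g$ with $\mathcal N_0=\{x^*\}$ and $|\mathcal N_k|\le(3\cdot2^k)^{2d}$.

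By (Coco) and smoothness,
$$\mathbb E\|X(x)-X(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le Lrg\,\rho(x,x')^2,$$
$$\|X(x)-X(x')\|\le2Lr\,\rho(x,x').$$

For $k\ge1$, link each $x\in\mathcal N_k$ to a nearest $x'\in\mathcal N_{k-1}$, and apply (Bern) with $t=6dk$. With probability at least $1-e^{-d}$, all links at all levels satisfy
$$\|e(x)-e(x')\|\le Ck2^{-k}g(\sqrt\nu+\nu).$$
Summing over $k>k_0$ and using the continuity of $e$ gives
$$\sup_{S_g}\|e\|\le\max_{\mathcal N_{k_0}}\|e\|+C2^{-k_0/2}g(\sqrt\nu+\nu).$$

For $k_0=0$, the maximum is $\|e(x^*)\|$. For $k_0\ge1$, it is at most $C\sigma\sqrt{dk_0/N}$ with probability at least $1-e^{-d}$. This follows from (Bern) with $t=6dk_0$ if $dk_0\le N$, and from $\|e\|\le\sigma$ otherwise. ∎

**Proof of Theorem 1.** By Markov's inequality, $\|e(x^*)\|\le5\sigma/\sqrt N$ with probability at least $0.96$. Note that $\nu=\frac dN\min\{LR/g,\kappa\}$. Choose $C_1\ge1$ so that the last term of (3) is at most $g/8$ when $k_0=0$ and $\nu\le1/C_1$.

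We now select $g_0\ge\sigma/\sqrt N$ and $k_0$ so that this term is at most $g/8$ for every $g\ge g_0$.

1. If $N\ge C_1\kappa d$, take $g_0=\sigma/\sqrt N$ and $k_0=0$.
2. If $N<C_1\kappa d$ and $\lambda\le1/C_1$, then $\lambda=L^2R^2d/(\sigma^2N)$. Take $g_0=\sigma/\sqrt N+C_1LRd/N$ and $k_0=0$. Here $(LRd/N)^2=\sigma^2\lambda d/N\le2\zeta_\star$.
3. If $\lambda>1/C_1$, take $g_0=\sigma\sqrt{d/N}$. Then $\nu\le1+\lambda$ for $g\ge g_0$, so some $k_0\le C\log(1+\lambda)$ works.

Apply Lemma B.1 to $g=g_0,2g_0,4g_0,\dots$, stopping once $g\ge4\sigma$. There are at most $4+\log_2N$ levels. Since $d\ge C+\log\log N$, all the bounds hold with probability at least $0.95$.

If $\|\nabla f(x)\|\ge4\sigma$, then (1) is trivial. Otherwise $x\in S_g$ for a level $g\le2\|\nabla f(x)\|+g_0$, and
$$\|e(x)\|\le\tfrac14\|\nabla f(x)\|+\frac{g_0}8+\frac{5\sigma}{\sqrt N}+C\sigma\sqrt{dk_0/N}.$$
Together with $\|e\|\le\sigma$, this gives the claim in each case. ∎

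**Proof of Theorem 4(a).** We may assume $R<\infty$. Repeat the chaining on $\mathcal X$ with root $x^0$ and $\rho(x,x')=\|x-x'\|/R$. The increments of $X$ are bounded by $2LR\rho$, so a link at level $k$ contributes at most $Ck2^{-k}LR\sqrt{d/N}$. For $k_0\ge1$ we obtain, with probability at least $1-2e^{-d}$,
$$\sup_{\mathcal X}\|e\|\le C\sqrt{d/N}\,\big(\sigma\sqrt{k_0}+2^{-k_0/2}LR\big).$$
Take $k_0=\lceil2\log_2(LR/\sigma)\rceil$ and combine with $\|e\|\le\sigma$. ∎

**Proof of Corollary 2.** On $\mathcal X$, (1) implies
$$\langle\nabla\hat f,\nabla f\rangle\ge\tfrac34\|\nabla f\|^2-\sqrt\zeta\,\|\nabla f\|\ge\tfrac12\|\nabla f\|^2-\zeta .$$
Let $g$ be unbiased for $\nabla f(x)$ with variance at most $V$. By smoothness and $\gamma\le1/(2L)$,
$$\mathbb E\big[\hat f(x)-\hat f(x-\gamma g)\big]\ge\frac\gamma4\|\nabla f(x)\|^2-\gamma\zeta-\frac{L\gamma^2V}2.\tag{4}$$

In each round, fix a set $\mathcal G$ of $G$ honest workers. AutoBant does at least as well as their average, to which (4) applies with $V=\sigma^2/G$.

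For Bant, let $\theta_+$ be the vector of positive parts of the gains. Jensen's inequality and two applications of Cauchy–Schwarz give
$$\hat f(x^t)-\hat f(x^{t+1})\ge\beta\frac{\|\theta_+\|_2^2}{\|\theta_+\|_1}\ge\frac{\beta\|\theta_+\|_2}{\sqrt n}\ge\beta\sqrt{\frac Gn}\cdot\frac1G\sum_{i\in\mathcal G}\theta_i^t .$$
The outer inequality also holds if $\theta_+=0$. Apply (4) to each $\theta_i^t$ with $V=\sigma^2$.

In both cases, multiply by $\mathbb I_{[t<\tau]}$ and sum over $t<T$. The decreases of $\hat f$ add up to at most $\hat\Delta$. ∎

This proof uses smoothness and convexity only for $\hat f$, so it also covers Section 4.4.

## C Proofs of the Lower Bounds

**Proof of Theorem 3.** We give one example for each term of $\zeta_\star$. When $N\le\kappa d/C$, we use the one with the larger term.

*First example.* Let $f(x,s)=\frac L2\|x\|^2+\sigma sx_1$ with a uniform sign $s$, and let $x^0=0$. By the central limit theorem, $|\bar s|\ge c/\sqrt N$ with probability at least $0.9$. At $p=-\frac{\sigma\bar s}{2L}e_1$,
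$$\nabla\hat f(p)=-\nabla f(p)=\tfrac12\sigma\bar s\,e_1 .$$
Thus $p$ is a trap, the pair $x^0,p$ satisfies (2), and $\|p\|\le R/2$. Lemma A.2 gives the bound $c\sigma^2/N$.

*Second example.* Let $N\le\kappa d/C$. If $\lambda=\infty$, replace $R$ by a finite radius large enough to leave $\zeta_\star$ unchanged. Write $x=(y,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$.

Each loss will penalize the distance to a polyhedron whose normals are nearly parallel to the $y$-axis. Moving far in a direction of $z$ then costs little, but creates a large force along $y$ with a random sign.

**Step 1: parameters.** Put $\delta=1/(16\sqrt{1+\lambda})$. Let $\mathcal V$ be a maximal set of unit vectors in $\mathbb R^{d-2}$ with pairwise inner products at most $1-4\delta$. The corresponding caps cover the sphere, and each has measure at most $(8\delta)^{(d-3)/2}$. Hence
$$\log|\mathcal V|\ge D:=\tfrac d8\log(4+4\lambda).$$
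Take $a$ from Lemma A.1, and note that $cd/N\le a^2\le1$. Define
$$\eta=\frac a8,\quad\chi=\sqrt{1-\eta^2},\quad F=\min\Big\{\frac{LR\eta\delta}{10},\frac\sigma5\Big\},\quad h=\frac{2F}L,\quad r=\frac h{\eta\delta},\quad m=\frac{L\eta^2\delta}2 .$$
Then $r\le R/5$ and $mr=\eta F$. Also $m\ge\mu$, because $\lambda\le\kappa d/N$ and $\kappa d/N\ge C$ give
$$\frac{\kappa m}{L}\ge\frac{c\,\kappa d/N}{\sqrt{1+\lambda}}\ge1 .$$

**Step 2: the losses.** A sample is a uniform $s\in\{\pm1\}^{\mathcal V}$. Define the unit vectors $n_v=(\chi s_v,0,\eta v)$ and set
$$K_s=\{x:\langle n_v,x\rangle\le\eta r-h\ \text{ for all }v\in\mathcal V\},\qquad f(x,s)=\frac m2\|x\|^2+\psi\big(\operatorname{dist}(x,K_s)\big),$$
where $\psi(0)=0$ and $\psi'(t)=\min\{Lt/2,\sigma/3\}$.

The second summand is a Moreau envelope of $\frac\sigma3\operatorname{dist}(\cdot,K_s)$. It is therefore convex, $L/2$-smooth and $\sigma/3$-Lipschitz. So each loss is $m$-strongly convex and $L$-smooth, and the gradient noise is at most $2\sigma/3$. Since $0\in K_s$, every loss is minimized at $x^*=0$.

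**Step 3: the gradients at the target.** By Lemma A.1, with probability at least $0.9$ some $v$ has $\bar s_v\le-a$. Set
$$x^0=(0,4r,0),\qquad p=\Big(\frac{ah}{2\chi},\ r,\ rv\Big).$$
For every $s$, the point $p$ violates the constraint of $v$ by $h(1+as_v/2)\in[h/2,3h/2]$. Every other constraint has slack at least $4h-h-h/2=5h/2$. The projection of $p$ onto the violated half-space therefore lies in $K_s$. Since $3F/2\le\sigma/3$, the function $\psi$ is in its quadratic range, and
$$\nabla f(p,s)=mp+F\big(\chi(s_v+a/2),\ 0,\ \eta(1+as_v/2)v\big).$$
We obtain $\nabla f(p)$ by replacing $s_v$ with $0$, and $\nabla\hat f(p)$ by replacing it with $\bar s_v$. We have $\chi\ge0.99$, and the first coordinate of $mp$ lies in $[0,0.001aF]$. Thus
$$\nabla f(p)=(Y,\ \eta F,\ 2\eta Fv),\qquad\nabla\hat f(p)=(-\hat Y,\ \eta F,\ t\eta Fv),$$
with $Y,\hat Y\ge0.49aF$ and $t\in[3/2,2]$.

**Step 4: the target is a reachable trap.** We have $5\eta^2F^2\le0.16aF\hat Y$ and $\|\nabla\hat f(p)\|\le1.2\hat Y$. Therefore
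$$\langle\nabla\hat f(p),\nabla f(p)\rangle\le-0.49aF\hat Y+5\eta^2F^2\le-\frac{aF}4\|\nabla\hat f(p)\|<0.\tag{5}$$
Moreover, $\langle\nabla\hat f(p),x^0-p\rangle\ge3r\eta F-2r\eta F>0$, which is (2). The segment $[x^0,p]$ lies in the ball of radius $4R/5$. By Lemma A.2, one Byzantine freezes both methods arbitrarily close to $p$.

**Step 5: the size of the gradient.** Since $a^2\ge cd/N$, we have $(LR\eta)^2\ge c\sigma^2\lambda$, and so $F^2\ge c\sigma^2\lambda/(1+\lambda)$. Treating $\lambda\le1$ and $\lambda>1$ separately gives
$$\|\nabla f(p)\|^2\ge ca^2F^2\ge c\sigma^2\frac{\lambda}{1+\lambda}\min\Big\{1,\frac DN\Big\}\ge c\sigma^2\min\Big\{1,\frac dN\log(1+\lambda)\Big\}.\qquad∎$$

**Proof of Theorem 4(b).** Again we may assume $R<\infty$. Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $x^0=0$ and $\varrho=\sigma/L$. Let $\mathcal V$ be a maximal $4\varrho$-separated subset of the disc $\{y=-R/2,\ \|z\|\le R/2\}$. Comparing volumes gives
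$$\log|\mathcal V|\ge(d-1)\log\frac R{8\varrho}\ge D:=\frac d4\log\frac{LR}\sigma .$$
Take $a$ from Lemma A.1 and put $\epsilon=a\sigma/100$. Let $f_0$ be an $L/2$-smooth function that is bounded below and equals $\epsilon y$ for $y\ge-R$. For uniform $s\in\{\pm1\}^{\mathcal V}$, define
$$f(x,s)=f_0(y)+\frac{\sigma\varrho}{16}\sum_{v\in\mathcal V}s_v\Big(1-\frac{\|x-v\|^2}{\varrho^2}\Big)_+^2 .$$
The bumps have disjoint supports inside $\mathcal X$. Each is $L/2$-smooth and $\sigma$-Lipschitz. So the assumptions hold, and $\|\nabla f\|=\epsilon$ throughout $\mathcal X$.

With probability at least $0.9$, some $v$ has $\bar s_v\le-a$, and then $\hat f(v)\le-\epsilon(R/2+6\varrho)$. Consequently, every point with $y\ge-R/2-2\varrho$ and $\hat f\le\hat f(v)$ lies in the support of a bump.

The Byzantine proposes $v$ in the first round and sends zero afterwards. Then $\hat f(x^1)\le\hat f(v)$, and $x^1$ has $y\ge-R/2$, so it lies in a bump. Each later step has length at most $\gamma\epsilon\le\varrho$ and does not increase $\hat f$. By induction, all later iterates lie in bumps. Finally, $\epsilon^2\ge c\zeta_{\rm nc}$. ∎

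## D Proofs for Least Squares

Put $u=A^{1/2}(x-x^*)$. Then $\hat f=\frac12u^\top Wu$, where $W=Z^\top Z/N$ and $Z\in\mathbb R^{N\times d}$ is standard Gaussian. Moreover,
$$\nabla f=A^{1/2}u,\qquad\nabla\hat f=A^{1/2}Wu,\qquad\langle\nabla\hat f,\nabla f\rangle=u^\top AWu .$$
So a trap exists exactly when $AW+WA$ has a negative eigenvalue.

**Proof of Theorem 5(a).** For a standard Gaussian $z$, consider the vector
$$\big((A/\|A\|)^{1/2}z,\ (A^{-1}/\|A^{-1}\|)^{1/2}z\big)\in\mathbb R^{2d}.$$
Its covariance $\Sigma$ has $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma=N_\star/\kappa$. An off-diagonal block of $\hat\Sigma-\Sigma$ is $\kappa^{-1/2}A^{1/2}(W-I)A^{-1/2}$. By (Cov),
$$\mathbb E\|A^{1/2}(W-I)A^{-1/2}\|\le C\big(\sqrt{N_\star/N}+N_\star/N\big).$$
By Markov's inequality, this norm is at most $1/4$ with probability at least $0.9$. The matrix maps $\nabla f$ to $\nabla\hat f-\nabla f$, which gives (1). ∎

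**Proof of Theorem 5(b).** The matrices $AW+WA$ and $A^{-1}W+WA^{-1}$ are congruent, and $N_\star(A)=N_\star(A^{-1})$. So we may assume that $S=\|A\|\operatorname{tr}A^{-1}$ is the larger summand of $N_\star$. The product of the two summands is at least $\kappa d^2$, so $S\ge d\sqrt\kappa$.

After rotating and scaling, $A=\operatorname{diag}(1,B)$ with $B\preceq I$. Put $s=\operatorname{tr}B^{-1}/N=(S-1)/N$. Then
$$s\ge\frac{N_\star}{4N},\qquad\frac dN\le\frac{2s}{\sqrt\kappa}.$$

Project the other columns of $Z$ onto the first column and onto its orthogonal complement. This gives
$$W=\begin{pmatrix}\alpha^2&\alpha h^\top\\ \alpha h&hh^\top+W'\end{pmatrix},$$
where $\alpha>0$, $h\sim\mathcal N(0,I/N)$, and $NW'$ is Wishart with $N-1$ degrees of freedom and is independent of $h$.

Let $q=h^\top B^{-1}h$ and $Q=h^\top W'B^{-1}h$. For $u=(t,B^{-1}h)$,
$$u^\top AWu=(\alpha t+q)(\alpha t+\|h\|^2)+Q .$$
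The minimum over $t$ is $Q-\frac14(q-\|h\|^2)^2$. We bound the three quantities in it.

- The variable $q$ is a nonnegative Gaussian quadratic form with mean $s$, so $\mathbb Ee^{-\vartheta q}\le(1+2\vartheta s)^{-1/2}$. Chernoff's bound with $\vartheta=10^4/(2s)$ gives $\mathbb P[q\le10^{-4}s]\le0.02$.
- We have $\mathbb E\|h\|^2\le d/N\le2s/\sqrt\kappa$.
- Given $h$, the variable $Q$ has mean in $[0,q]$ and variance at most $\frac2N\|h\|^2\|B^{-1}h\|^2$. Since $\operatorname{tr}B^{-2}\le(sN)^2$, Cauchy–Schwarz gives $\mathbb E|Q|\le s+s\sqrt{2d/N}\le s+2s^{3/2}$.

Both $s$ and $\kappa$ exceed a large constant. By Markov's inequality, with probability at least $0.9$ we have $\|h\|^2\le q/2$ and $|Q|<q^2/16$. The minimum is then negative. ∎

**Proof of Theorem 5(c).** Split $W$ into blocks of sizes $1$ and $d-1$. Almost surely $W_{22}\succ0$. The Schur complement of the block $2W_{22}$ in $AW+WA$ is
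$$2\kappa W_{11}-\tfrac12(\kappa+1)^2\,W_{12}W_{22}^{-1}W_{21}.$$
It is negative exactly when $W_{12}W_{22}^{-1}W_{21}/W_{11}>4\kappa/(\kappa+1)^2$. The left side is the squared cosine of the angle between a standard Gaussian vector in $\mathbb R^N$ and an independent subspace of dimension $d-1$. It has the stated Beta law. ∎

**Proof of Theorem 5(d).** Use the coordinates $v=W^{1/2}u$, which range over a space of dimension $\min\{N,d\}\ge2$. In these coordinates $\hat f=\frac12\|v\|^2$, and (2) reads $\langle v_j,v_{j-1}\rangle>\|v_j\|^2$.

The traps form a cone in $u$, and $v\ne0$ at each of them. Rotate $v_0$ to the direction of a trap in $k>4$ steps of angle at most $\pi/k$, multiplying its norm by $\cos(2\pi/k)$ at each step. Every step satisfies (2). Choose preimages of the $v_j$, taking $x^0$ for the first and a trap for the last.

The trial loss is multiplied in total by $\cos^{2k}(2\pi/k)$, which tends to $1$ as $k\to\infty$. Lemma A.2 completes the proof. ∎

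## E Proof of Proposition 6

We use the second example of Appendix C.

**(a)** Lemma A.2 brings the iterate to a point $\bar x$ arbitrarily close to $p$. There, (5) holds with $aF/5$ in place of $aF/4$, and each sampled gradient is within $4F$ of its mean.

By (Bern), a minibatch gradient is at distance less than $aF/5$ from $\nabla f(\bar x)$, except with probability $2e^{-ca^2b}\le2e^{-cbd/N}$. Such a gradient has a negative inner product with $\nabla\hat f(\bar x)$. If this holds for all honest workers and the Byzantine sends zero, neither method moves. A union bound over workers and rounds finishes the proof.

**(b)** Let $\hat e$ be the unit vector from $x^0$ towards $p$. By (2) and convexity, $\langle\nabla\hat f,\hat e\rangle\le-c_0<0$ in a neighborhood of the segment $[x^0,p]$. Let all Byzantines send $-\epsilon\hat e$, for a fixed $\epsilon>0$.

For small $\gamma$, their gains are at least $c_0\gamma\epsilon/2$, and honest gains are $O(\gamma)$. The total honest weight is an average of $G/n$ and the honest shares of past rounds, so it is $O(G/(\epsilon n))$. Each step therefore equals $\gamma\epsilon\big(\hat e+O(G/(\epsilon^2n))\big)$.

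If $G/n$ and $\gamma$ are small, the iterates stay in the neighborhood and come arbitrarily close to $p$. The Byzantines then send zero.

**(c)** Number the possible samples $s$ by $j(s)=1,2,\dots$. Add to each loss the term $\epsilon_sw$, where $\epsilon_s$ is $\epsilon(N+1)^{-j(s)}$ minus its mean. This leaves $f$ unchanged. For small $\epsilon$ it preserves the noise bound, the trap and (2). The trial average $\bar\epsilon$ determines the trial set through an expansion in base $N+1$.

On the set $\{y=0,\ \|z\|\le r/2\}$ we have $\hat f=\frac m2\|x\|^2+\bar\epsilon w$. In the first round, the honest candidate lowers $w$ by $\ell=4\gamma mr$. The Byzantine uses this round to measure $\bar\epsilon$.

- Against Bant, it sends $2\nabla f(x^0)$. The ratio of its gain to an honest gain is $2(H-m\ell)/(H-m\ell/2)$, where $H=4mr+\bar\epsilon$. This ratio is strictly increasing in $H$. The iterate $x^1$ reveals the Byzantine's weight, and hence the ratio.
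- Against AutoBant, it proposes $(0,4r-2\ell,z)$ with $\|z\|=r/2$. This candidate receives the weight $\ell(4r-\ell+\bar\epsilon/m)/(\ell^2+r^2/4)\in(0,1)$, which $x^1$ reveals.

In both cases $x^1=x^0+O(\gamma)$, and the Byzantine now knows the trial set. The proof of Lemma A.2 applies from $x^1$. ∎
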